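\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hG}{\widehat G}
\newcommand{\T}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\title{\large\bfseries ON SHARP AMPLITUDE THRESHOLDS FOR APPROXIMATE LEAST SQUARES ESTIMATORS OF ONE-DIMENSIONAL CHIRP SIGNALS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} The approximate least squares estimator (ALSE) of a chirp signal maximises a two-parameter periodogram. Grover, Kundu and Mitra studied it for fixed amplitudes in stationary noise. We let the amplitude $\rho$ depend on the sample size $n$ and find the exact point at which the estimator breaks down. Let $\gamma(0)$ be the variance of the noise and $F$ its spectral density multiplied by $2\pi$. The ALSE and the least squares estimator are strongly consistent when $n\rho^2/(4\log n)$ stays above $\max\{3\gamma(0),2\max F\}$, and have no polynomial rate of convergence when it stays below. This needs only a finite variance. For positive $F$ and a finite fourth moment, we construct a weighted ALSE, computed without knowing $F$, whose threshold is $3H$, where $H$ is the harmonic mean of $F$. After refinement, its asymptotic covariance is $H/\gamma(0)$ times that of least squares. For Gaussian noise this is the Cram\'er--Rao bound, and below $3H$ no estimator is consistent on a parameter set of positive measure. The method extends to several components whose amplitudes may be equal or of different orders.

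\smallskip
\noindent\textbf{Key Words and Phrases:} Chirp signals, stationary noise, maximum of the periodogram, threshold effect, strong consistency, efficiency.

\section{Introduction}
We study the \emph{chirp signal model} with $p$ components,
\begin{equation}\label{model}
y(t)=\sum_{k=1}^p\big\{A_k^0\cos(\alpha_k^0t+\beta_k^0t^2)+B_k^0\sin(\alpha_k^0t+\beta_k^0t^2)\big\}+X(t),\qquad t=1,\dots,n.
\end{equation}
The frequencies $\alpha_k^0$ and the frequency rates $\beta_k^0$ are fixed, and $\{X(t)\}$ is a stationary linear process. The amplitudes may depend on $n$, so that the model includes components much weaker than the noise.

Kundu and Nandi \cite{KN} and Lahiri et al.\ \cite{LKM} obtained the asymptotic properties of the least squares estimators (LSEs) in stationary noise. Grover et al.\ \cite{GKM} proposed the approximate least squares estimators (ALSEs), which maximise
\begin{equation}\label{per}
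\frac2n\Big|\sum_{t=1}^ny(t)e^{-i(\alpha t+\beta t^2)}\Big|^2 .
\end{equation}
Their main theorems state that the ALSEs are strongly consistent and share the limit law of the LSEs. For $p>1$ they extract the components one at a time, assuming distinct powers. Related models were treated later by Mittal et al.\ \cite{MGKM} and Shukla et al.\ \cite{SKMG}. These results concern fixed amplitudes, and their benchmark is least squares.

Periodogram maximisers are known to fail abruptly when the signal becomes weak. Rife and Boorstyn \cite{RB} and Quinn and Kootsookos \cite{QK} analysed this threshold effect for a sinusoid, and Wei et al.\ \cite{Wei} give a recent threshold analysis of a chirp estimator. For a sinusoid the effect is governed by the maximum of the ordinary periodogram of the noise, studied by An et al.\ \cite{ACH} and Davis and Mikosch \cite{DM}. We know of no corresponding theorem for (\ref{per}) in stationary noise.

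In this paper we determine the threshold. The function (\ref{per}) has about $n^3$ nearly independent values, and a typical chirp sweeps through the whole spectrum of the noise. This suggests the constant $3\gamma(0)$. However, about $n^2$ of the values come from chirps that stay near the peak of the spectrum, and the correct constant is $\max\{3\gamma(0),2\max F\}$. The LSE has the same threshold. We then show that a weighted ALSE has both a lower threshold and a smaller asymptotic covariance than the LSE whenever the noise is correlated, and that both are optimal for Gaussian noise.

One point in \cite{GKM} needs care. The proof of the equivalence with the LSEs uses the claim, in Lemma 5 there, that $\sum_{t\le n}e^{i(\alpha t+\beta t^2)}=o(\sqrt n)$ outside a countable set. Fedotov and Klopp \cite[Theorem 0.1]{FK} proved that, for a positive non-increasing function $f$ and almost every $(\alpha,\beta)$,
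\begin{equation}\label{FK}
\limsup_{n\to\infty}\frac{f(\log n)}{\sqrt n}\Big|\sum_{t=1}^ne^{i(\alpha t+\beta t^2)}\Big|<\infty\iff\sum_{l\ge1}f(l)^6<\infty .
\end{equation}
So the claim is false, and we do not use it. These sums measure the leakage into a component from its complex conjugate and from the other components. We remove the leakage by repeated linear regressions.

The ingredients of our procedure have precedents. Weighting by an estimated inverse spectrum goes back to Hannan \cite{Han}. Refitting after each extraction is the idea of the RELAX algorithm of Li and Stoica \cite{LS}; see also the leakage subtraction of Ye and Aboutanios \cite{YA}. Our regression step is a Gauss--Newton type step, similar to the refinement of O'Shea \cite{OS}.

Section 2 treats one component and Section 3 several. Section 4 evaluates the constants for some noise models, and Section 5 concludes. The proofs are in the appendices.

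\section{Main Results for the One Component Chirp Model}
Write $\theta=(A,B,\alpha,\beta)$, $c=A-iB$, $\xi=(\alpha,\beta)\in\T=(\mathbb R/2\pi\mathbb Z)^2$ and $e_\xi(t)=e^{i(\alpha t+\beta t^2)}$. For $p=1$ the model is
\[
y(t)=\re\{c^0e_{\xi^0}(t)\}+X(t),\qquad\text{and we put}\quad \rho=|c^0|,\quad\kappa_n=\frac{n\rho^2}{4\log n}.
\]
The signal is unchanged by $(c,\xi)\mapsto(\bar c,-\xi)$ and by $\xi\mapsto\xi+(\pi,\pi)$. Errors always refer to the representation closest to the true value, and we measure them by
\[
\Delta(\theta)=\big(\log|c/c^0|,\ \arg(c/c^0),\ n(\alpha-\alpha^0),\ n^2(\beta-\beta^0)\big).
\]

For sequences on $\{1,\dots,n\}$ let $\ip f{f'}=n^{-1}\sum_tf(t)\overline{f'(t)}$, with norm $\|f\|$. Let $\Psi(\omega)=\sum_r\psi(r)e^{ir\omega}$ be real and even, with $\|\Psi\|_W=\sum_r|\psi(r)|<\infty$. We write $\av\Psi=\psi(0)$ for its average, $T_\Psi$ for the $n\times n$ matrix $(\psi(t-u))$, and $\ip f{f'}_\Psi=\ip{T_\Psi f}{f'}$. If $\Psi\ge0$, then $\|f\|_\Psi^2=\ip ff_\Psi$. A \emph{weight} is such a function that is positive and has average one. We state the assumptions for general $p$.

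\medskip\noindent\textsc{Assumption 1.} $X(t)=\sum_{j\in\mathbb Z}a(j)\varepsilon(t-j)$, where the $a(j)$ are real, $\sum|a(j)|<\infty$, and the $\varepsilon(t)$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$. The \emph{spectrum} $F(\omega)=\sigma^2|\sum_ja(j)e^{ij\omega}|^2=\sum_r\gamma(r)e^{ir\omega}$ is not identically zero.

\medskip\noindent\textsc{Assumption 2.} The amplitudes $c_k^0$ are non-random, non-zero and bounded in $n$. None of the numbers $\beta_k^0$ and $\beta_j^0\pm\beta_k^0$, $j\ne k$, is a rational multiple of $\pi$.

\medskip\noindent\textsc{Assumption 3.} $\hG$ is a weight, possibly computed from the data. There are non-random weights $G_n$ and $G$ such that $\|G_n-G\|_W\to0$ and $\sqrt{\log n}\,\|\hG-G_n\|_W\to0$ a.s.

\medskip
The \emph{weighted ALSE} $\tilde\theta$ is given by a maximiser $\tilde\xi$ of $I(y;\xi)$ over $\T$ and by $\tilde c$, where
\begin{equation}\label{walse}
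I(y;\xi)=\frac{2n\,|\ip y{e_\xi}_{\hG}|^2}{\|e_\xi\|_{\hG}^2},\qquad
\tilde c=\frac{2\ip y{e_{\tilde\xi}}_{\hG}}{\|e_{\tilde\xi}\|_{\hG}^2}.
\end{equation}
For $\hG=1$ this is the ALSE defined by (\ref{per}). The LSE $\hat\theta$ minimises $\|y-\re(ce_\xi)\|$ over $\mathbb C\times\T$. Our results involve the constants
\[
v(G)=\av(G^2F),\qquad \tau(G)=\max\Big\{3v(G),\ 2\max_\omega G(\omega)F(\omega)\Big\}.
\]
Thus $v(1)=\gamma(0)$ and $\tau(1)=\max\{3\gamma(0),2\max F\}$. We begin with the periodogram of the noise.

\begin{theorem}\label{T1}
Under Assumptions 1 and 3, $\max_\xi I(X;\xi)/(2\log n)\to\tau(G)$ in probability, and the upper limit of this ratio is at most $\tau(G)$ almost surely.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{theorem}\label{T2}
Let $p=1$ and let Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] If $\liminf\kappa_n>\tau(G)$, then $\Delta(\tilde\theta)\to0$ a.s.
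\item[(b)] If $\limsup\kappa_n<\tau(G)$, then $P(|\tilde\xi-\xi^0|\le n^{-\epsilon})\to0$ for every $\epsilon>0$. If also $\tau(G)>3v(G)$, then with probability tending to one $\tilde\beta$ lies within $O(1/n)$ of a fixed finite set of rational multiples of $\pi$.
\item[(c)] Both statements hold for the LSE, with $G=1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Next we define a \emph{regression step}. Given a fit $s'=c'e_{\xi'}$ and the residual $R=y-\re s'$, form the sequence
\begin{equation}\label{step}
z(t)=2(T_{\hG}R)(t)/s'(t).
\end{equation}
Let $x_0$ be the mean of $\re z$, and let $x_1+x_2t+x_3t^2$ be the ordinary least squares fit to $\im z(t)$. Replace $(c',\alpha',\beta')$ by $(c'e^{x_0+ix_1},\alpha'+x_2,\beta'+x_3)$. The \emph{refined ALSE} $\check\theta$ is obtained from $\tilde\theta$ by $\lceil\log n\rceil$ such steps. Put
\[
\Omega=\begin{pmatrix}1&0&0&0\\0&9&-36&30\\0&-36&192&-180\\0&30&-180&180\end{pmatrix}.
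\]

\begin{theorem}\label{T3}
Under the conditions of Theorem \ref{T2}(a), $\Delta(\check\theta)\to0$ a.s.\ and
\[
\sqrt n\,\rho\,\Delta(\check\theta)\xrightarrow{d}N_4\big(0,2v(G)\Omega\big).
\]
If $\hG=1$, then $\sqrt n\,\rho\,\{\Delta(\check\theta)-\Delta(\hat\theta)\}\to0$ in probability. In that case $\check\theta$ may be replaced by the unrefined ALSE $\tilde\theta$, provided that
\begin{equation}\label{leak}
\rho\max_{m\le n}\Big|\sum_{t=1}^me_{2\xi^0}(t)\Big|=o(\sqrt n).
\end{equation}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

By (\ref{FK}), condition (\ref{leak}) holds for almost every $\xi^0$ when $\rho=o((\log n)^{-1/5})$. For a fixed amplitude and $G=1$, the limit in Theorem \ref{T3} is the known limit law of the LSE \cite{KN,LKM}, written in polar coordinates.

If $F>0$, let $H=1/\av(1/F)$. By Wiener's lemma $G=H/F$ is a weight, and
\[
v(H/F)=H\le\gamma(0),\qquad\tau(H/F)=3H\le\tau(1).
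\]
Both inequalities are strict unless $F$ is constant. For Gaussian noise the constants on the left cannot be lowered.

\begin{theorem}\label{T4}
Let $p=1$, and let $X$ be Gaussian and satisfy Assumption 1 with $F>0$. Fix the sequence $c^0$, and let $P_\xi$ be the law of $(y(1),\dots,y(n))$ when $\xi^0=\xi$.
\begin{enumerate}
\item[(a)] Suppose that $\limsup\kappa_n<3H$. For every $E\subset\T$ of positive measure, the total variation distance between the average of $P_\xi$ over $E$ and the law of the noise tends to zero. Hence no estimator of $\alpha^0$ or of $\beta^0$ is consistent on a set of positive measure, even if $c^0$ and $F$ are known.
\item[(b)] Under Assumption 2, the Fisher information for $\Delta$ at $\Delta=0$, divided by $n\rho^2$, tends to $(2H\Omega)^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\section{Main Results for the Multiple Component Chirp Model}
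We return to (\ref{model}) and define $\rho_k$, $\kappa_{k,n}$ and $\Delta_k$ for each component as above. The following sequential procedure starts with an empty list of fits. At every stage, $R$ is $y$ minus the real parts of all current fits.

\medskip\noindent Step 1: Apply (\ref{walse}) to $R$, and add $\tilde ce_{\tilde\xi}$ to the list.

\medskip\noindent Step 2: Apply the regression step (\ref{step}) to all fits simultaneously, and recompute $R$. Do this $\lceil\log n\rceil$ times.

\medskip\noindent Step 3: Return to Step 1 until there are $p$ fits. Call their parameters $\check\theta_1,\dots,\check\theta_p$.

\medskip
The procedure needs $p$ two-dimensional searches, as does that of \cite{GKM}. It requires no relation between the sizes of the components.

\begin{theorem}\label{T5}
Let Assumptions 1--3 hold, and suppose that $\kappa=\liminf_n\min_k\kappa_{k,n}>\tau(G)$. After a relabelling of the fits, $\Delta_k(\check\theta_k)\to0$ a.s.\ for every $k$, and the vectors $\sqrt n\,\rho_k\Delta_k(\check\theta_k)$ converge jointly in distribution to independent $N_4(0,2v(G)\Omega)$ vectors.

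If $p$ is unknown, fix $\tau'\in(\tau(G),\kappa)$ and stop before Step 1 as soon as $\max_\xi I(R;\xi)\le2\tau'\log n$. Almost surely, for all large $n$, the procedure stops with exactly $p$ fits.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

It remains to estimate the best weight. Run the procedure with weight $1$, stopping before Step 1 as soon as $\max_\xi I(R;\xi)\le\sqrt n$, or when there are $n$ fits. From the final residual compute
\begin{equation}\label{Ghat}
\hat\gamma(r)=\frac1n\sum_{t=1}^{n-|r|}R(t)R(t+|r|),\qquad
\widehat F(\omega)=\sum_{|r|\le\log n}\hat\gamma(r)e^{ir\omega},\qquad
\hG=\frac{1/\widehat F}{\av(1/\widehat F)} .
\end{equation}
Take $\hG=1$ if $\widehat F$ is not positive.

\begin{theorem}\label{T6}
Let Assumptions 1 and 2 hold, with $F>0$ and $E\varepsilon(0)^4<\infty$. Then the weight (\ref{Ghat}) satisfies Assumption 3 with $G=H/F$. Consequently, if $\liminf_n\min_k\kappa_{k,n}>3H$, the sequential estimators with this weight satisfy $\Delta_k(\check\theta_k)\to0$ a.s., and the vectors $\sqrt n\,\rho_k\Delta_k(\check\theta_k)$ are asymptotically independent and $N_4(0,2H\Omega)$.
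\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Theorem \ref{T4}(a) applies to any one component when the others are known. For Gaussian noise, $3H$ is therefore the best threshold for every $p$.

\section{Numerical Illustration}
The table gives the constants for $\sigma^2=1$. They are computed from the formulas above and are not simulation results.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
&\multicolumn{2}{c|}{Threshold for $\kappa_n$}&\multicolumn{2}{c|}{Variance factor $v$}\\\hline
Noise&ALSE, LSE&$G=H/F$&LSE&$G=H/F$\\\hline
White&3&3&1&1\\
MA(1), coefficient 0.5&4.5&2.25&1.25&0.75\\
AR(1), coefficient 0.5&8&2.4&1.33&0.8\\
AR(1), coefficient 0.9&200&1.66&5.26&0.55\\\hline
\end{tabular}
\end{center}
The second row is the noise used in the simulations of \cite{GKM}. For this noise, weighting halves the signal power needed and lowers the asymptotic variance by 40 per cent.

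\section{Conclusion}
We found the exact amplitude threshold of the ALSE and the LSE of a chirp in stationary noise, and proved that the refined ALSE and the LSE are asymptotically equivalent everywhere above it. In correlated noise both are improved by a data-based weighting. For Gaussian noise the weighted estimator attains the best possible threshold and the Cram\'er--Rao bound. We have not treated the critical case $\kappa_n\to\tau(G)$.

\section*{Appendix A}
In the appendices $C$ denotes constants that do not depend on $n$, and
\[
\ell_n=\sqrt{\frac{\log n}n},\qquad[f]=\frac1n\max_{m\le n}\Big|\sum_{t=1}^mf(t)\Big|,\qquad\|f\|_*=\sup_\xi[f\bar e_\xi].
\]
A function $\phi$ on $[0,1]$ is identified with the sequence $\phi(t/n)$. Summation by parts gives
\begin{equation}\label{abel}
[f\phi]\le\|\phi\|_{C^1}[f],\qquad\text{where }\|\phi\|_{C^1}=\max|\phi|+\max|d\phi/du|.
\end{equation}
Also $\ip ff_\Psi=(2\pi n)^{-1}\int_{-\pi}^\pi\Psi(\omega)|\sum_tf(t)e^{it\omega}|^2d\omega$, which is increasing in $\Psi$.

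A \emph{cell} is a rectangle in $\T$ with sides $1/n$ in $\alpha$ and $1/n^2$ in $\beta$. Let $|x|_{2\pi}$ be the distance from $x$ to $2\pi\mathbb Z$. For a positive integer $Q$ put
\begin{align*}
\cM_n&=\{\xi:\ |q\alpha|_{2\pi}\le Q/n\text{ and }|q\beta|_{2\pi}\le Q/n^2\text{ for some integer }1\le q\le Q\},\\
\cS_n&=\{\xi:\ |q\beta|_{2\pi}\le Q/n\text{ for some integer }1\le q\le Q\},\\
\cD_n(\xi)&=\textstyle\bigcup_{|r|\le Q}\{\xi+(2r\beta,0)+\cM_n\}.
\end{align*}
These sets decrease with $n$. For fixed $Q$, the sets $\cM_n$ and $\cD_n(\xi)$ are covered by $O(1)$ cells, and $\cS_n$ by $O(n^2)$ cells. Theorem \ref{T1} and the later proofs rest on four lemmas.

\begin{lemma}\label{L1}
Given $\Psi$ and $\delta>0$, the following hold for all sufficiently large $Q$ and $n$.
\begin{enumerate}
\item[(a)] $[e_\xi]\le\delta$ for $\xi\notin\cM_n$.
\item[(b)] $|\ip{e_\xi}{e_{\xi'}}_\Psi|\le\delta$ for $\xi'\notin\cD_n(\xi)$.
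\item[(c)] $|\ip{e_\xi}{\bar e_\xi}_\Psi|\le\delta$ for $\xi\notin\cM_n$.
\item[(d)] $|\ip{e_\xi}{e_\xi}_\Psi-\av\Psi|\le\delta$ for $\xi\notin\cS_n$.
\item[(e)] $|\ip{e_\xi}{e_\xi}_\Psi-\Psi(\omega)|\le\delta$ if $|\alpha-\omega|\le1/Q$ and $|\beta|\le1/(Qn)$.
\item[(f)] If $|\ip{e_\xi}1|\ge1-1/Q$, then $e_\xi(t)=e^{i(x_1t/n+x_2t^2/n^2)}$ on $\mathbb Z$ for some $x\in\mathbb R^2$ with $|x|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Weyl's inequality in its inverse form \cite[Proposition 4.3]{GT}: if $|\sum_{t\le m}e_\xi(t)|\ge\delta m$, then $|q\alpha|_{2\pi}\le C_\delta/m$ and $|q\beta|_{2\pi}\le C_\delta/m^2$ for some integer $1\le q\le C_\delta$. A partial sum exceeding $\delta n$ has $m\ge\delta n$, so (a) follows.

Since $e_\xi(t+r)=e_\xi(r)e_\xi(t)e^{2ir\beta t}$, we have
\begin{equation}\label{lag}
\ip{e_\xi\phi_1}{e_{\xi'}\phi_2}_\Psi=\sum_r\psi(r)e_\xi(r)\,\frac1n\sum_{t:\,1\le t,\,t+r\le n}e_{\xi-\xi'+(2r\beta,0)}(t)\,\phi_1\Big(\frac{t+r}n\Big)\overline{\phi_2\Big(\frac tn\Big)} .
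\end{equation}
Take $\phi_1=\phi_2=1$ and discard all but finitely many $r$, at a cost of at most $\delta/2$. Then (b) follows from (a). If $-\xi\in\cD_n(\xi)$, then $|2q\beta|_{2\pi}\le Q/n^2$ and $|2q\alpha|_{2\pi}\le(Q+Q^2)/n$ for some $q\le Q$. So (b) gives (c) with a larger $Q$. For $\xi'=\xi$ the inner sums are geometric with ratio $e^{2ir\beta}$, which gives (d) and (e).

For (f), consider any sequence along which $n\to\infty$ and $|\ip{e_\xi}1|\to1$. By (a), along a subsequence $\xi=\zeta+(x_1/n,x_2/n^2)$, where $\zeta\in\pi\mathbb Q^2$ is fixed and $x$ tends to some $x^*$. Then $\ip{e_\xi}1$ tends to the mean of the periodic sequence $e_\zeta$ times $\int_0^1e^{i(x_1^*u+x_2^*u^2)}du$. Both factors must have modulus one. Hence $e_\zeta\equiv e_\zeta(0)=1$ and $x^*=0$.
\end{proof}

\begin{lemma}\label{L2}
Under Assumption 2, for each $\Psi$ there are $\eta_n\to0$ such that, for all $\xi,\xi'\in\{\pm\xi_1^0,\dots,\pm\xi_p^0\}$ and $\phi_1,\phi_2\in C^1[0,1]$,
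\[
\big|\ip{e_\xi\phi_1}{e_{\xi'}\phi_2}_\Psi-1_{\{\xi=\xi'\}}(\av\Psi)\ip{\phi_1}{\phi_2}\big|\le\eta_n\|\phi_1\|_{C^1}\|\phi_2\|_{C^1}.
\]
Under Assumption 3 the same holds for $\Psi=\hG$, with $\eta_n\to0$ a.s.
\end{lemma}
\begin{proof}
Unless $\xi=\xi'$ and $r=0$, the point $\zeta=\xi-\xi'+(2r\beta,0)$ is not in $\pi\mathbb Q^2$, so $[e_\zeta]\to0$ by Lemma \ref{L1}(a). Sum by parts in (\ref{lag}) and use dominated convergence in $r$. Replacing $G$ by $\hG$ adds at most $\|\hG-G\|_W$ to $\eta_n$.
\end{proof}

\begin{lemma}\label{L3}
Let $Y$ be a linear process as in Assumption 1, with spectrum $\Phi$.
\begin{enumerate}
\item[(a)] $U=\sup_{n\ge2}\|Y\|_*/\ell_n$ has finite expectation.
\item[(b)] Let $E_n\subset\T$ be non-random decreasing sets covered by $O(n^b)$ cells, where $b\ge0$. Then almost surely, uniformly in $\xi\in E_n$,
\[
[Y\bar e_\xi]\le\big(\sqrt b\,\|e_\xi\|_\Phi+o(1)\big)\ell_n .
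\]
\item[(c)] Let $E_n$ be non-random sets of measure at least a positive constant times $n^{b-3}$, where $b>0$, on which $\|e_\xi\|_\Phi^2\ge V>0$. Then $\sup_{E_n}|\ip Y{e_\xi}|\ge(\sqrt{bV}-o_P(1))\ell_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y(t)=\sum a(j)\varepsilon(t-j)$. We truncate as in de Acosta's proof \cite{dA} of the law of the iterated logarithm. For $0<\eta\le1$ let $u_t=\eta\sqrt{t/\log(t+2)}$. Let $\varepsilon''(t)$ be $\varepsilon(t)1\{|\varepsilon(t)|>u_t\}$ minus its mean, and let $\varepsilon'=\varepsilon-\varepsilon''$. Since $\sum_{t\le N}(t\log(t+2))^{-1/2}\le Cu_N/\eta$, the variable
\[
S=\sum_{t\ge1}\frac{|\varepsilon''(t)|}{\sqrt{t\log(t+2)}}
\]
has expectation at most $C\sigma^2/\eta$. Thus $\sum_{t\le N}|\varepsilon''(t)|$ is at most $CS\sqrt{N\log N}$, and by Kronecker's lemma it is $o(\sqrt{N\log N})$ a.s. For real $w(t)$ with $|w(t)|\le K$ and $\sigma^2\sum_{t\le N}w(t)^2\le NV$, the maximal form of Bernstein's inequality gives
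\begin{equation}\label{bern}
P\Big(\max_{m\le N}\Big|\sum_{t\le m}w(t)\varepsilon'(t)\Big|>x\sqrt{N\log N}\Big)\le2N^{-x^2/(2V+2K\eta x)} .
\end{equation}

(a) Take $\eta=1$ and $N=2^k$. Apply (\ref{bern}) to $\re e_\xi$ and $\im e_\xi$ on a grid of mesh $N^{-3}$, which has $O(N^6)$ points. Moving $\xi$ to the nearest grid point changes the sums by $O(u_N)$. For large $x$, the sum of the probabilities over the grid and over $k\ge1$ is exponentially small in $x$. Together with $ES<\infty$, this proves (a) for $Y=\varepsilon$. If $U_j$ is the corresponding supremum for $\varepsilon(\cdot-j)$, then $U\le\sum|a(j)|U_j$, which is integrable.

(b) The tails of $\sum|a(j)|U_j$ tend to zero a.s., and the spectra of the truncated filters converge uniformly. So we may assume that only finitely many $a(j)$ are non-zero. Put $W_\xi(t)=\sum_ja(j)e_\xi(t+j)$. As $\max_{|t|\le N}|\varepsilon(t)|=o(\sqrt N)$ a.s.,
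\[
\sum_{t\le m}Y(t)\bar e_\xi(t)=\sum_{t\le m}\varepsilon(t)\overline{W_\xi(t)}+o(\sqrt N)\quad\text{uniformly in $\xi$ and $m\le N$.}
\]
Fix a small $\delta>0$, and take as sample size $N=N_k=\lceil(1+\delta)^k\rceil$. Consider the $O(N^b)$ points of a grid of mesh $\delta/N\times\delta/N^2$ that are adjacent to $E_{N_{k-1}}$. Let $\varphi$ run through a finite $\delta$-net of $[0,2\pi]$, and put $w=\re(e^{i\varphi}W_\xi)$. For $\xi\notin\cM_N$ and large $N$, Lemma \ref{L1}(c) gives
\[
\sigma^2\|w\|^2=\|\re(e^{i\varphi}e_\xi)\|_\Phi^2+O(1/N)\le\tfrac12\|e_\xi\|_\Phi^2+\delta .
\]
Divide $w$ by the square root of the right side, and apply (\ref{bern}) with $V=1$, $x=\sqrt{2b}+\delta$ and $\eta$ sufficiently small. The union bound is a negative power of $N$. Only $O(1)$ grid points lie in $\cM_N$. For these, (\ref{bern}) with $x=\delta$ and the original $w$ also gives a negative power of $N$. By the Borel--Cantelli lemma, a.s.\ for all large $k$ and all the grid points considered,
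\[
[Y\bar e_\xi]/\ell_N\le\sqrt b\,\|e_\xi\|_\Phi+C\sqrt\delta ,
\]
with $C$ independent of $\delta$. By (\ref{abel}), passing to an arbitrary $\xi\in E_n$ with $N_{k-1}<n\le N_k$ costs at most $C(1+U)\sqrt\delta$. Let $\delta\to0$.

(c) Truncating the filter, and truncating and centring the innovations at a fixed level, changes $Y$ by two linear processes with uniformly small spectra. By (b) with $E_n=\T$, we may therefore assume that the filter is finite and the innovations are bounded. The variables $Z_\xi=\sqrt{2n}\re\ip Y{e_\xi}$ have covariances
\[
EZ_\xi Z_{\xi'}=\re\ip{e_\xi}{e_{\xi'}}_\Phi+\re\ip{e_{-\xi}}{e_{\xi'}}_\Phi .
\]
Fix $0<\delta<V/3$. Choose points successively in $E_n\setminus\cM_n$, deleting $\cD_n(\xi)\cup\cD_n(-\xi)$ after choosing $\xi$. Each deletion has measure $O(n^{-3})$, so we can choose $M\asymp n^b$ points. By Lemma \ref{L1}(b) and (c), the corresponding variables satisfy $E(Z_i-Z_j)^2\ge2(V-3\delta)$ for $i\ne j$. For Gaussian innovations, the Sudakov--Fernique comparison with independent variables yields
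\begin{equation}\label{sud}
E\max_iZ_i\ge(1-o(1))\sqrt{2b(V-3\delta)\log n}.
\end{equation}
For general innovations we use Lindeberg's method with a smoothed maximum, as in Chatterjee \cite{Ch}. Let $f=L^{-1}\log\sum_ie^{LZ_i}$ with $L=n^{1/8}$, so that $0\le f-\max_iZ_i\le L^{-1}\log M\to0$. Each $Z_i$ is a linear form in the same $n+O(1)$ innovations, with coefficients $O(n^{-1/2})$. So the first and third partial derivatives of $f$ are $O(n^{-1/2})$ and $O(L^2n^{-3/2})$. Replacing the innovations one at a time by Gaussian variables with the same mean and variance changes $Ef$ by $O(L^2n^{-1/2})\to0$. Hence (\ref{sud}) holds in general. Finally, $\operatorname{Var}f=O(1)$ by the Efron--Stein inequality. Apply Chebyshev's inequality and let $\delta\to0$.
\end{proof}

From now on $g(r)$ denotes the coefficients of $G$, and $Y(t)=\sum_rg(r)X(t+r)$. This is a linear process with spectrum $\Phi=G^2F$. We write $v=v(G)$ and $\tau=\tau(G)$.

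\begin{lemma}\label{L4}
Under Assumptions 1 and 3, $\|T_{\hG}X-Y\|_*=o(\ell_n)$ a.s. For each fixed $\xi$,
\[
[(T_{\hG}X-Y)\bar e_\xi]=o_P(n^{-1/2}),\qquad[Y\bar e_\xi]=O_P(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
We have $T_\Psi X=\sum_r\psi(r)X_r$, where $X_r(t)=X(t+r)1\{1\le t+r\le n\}$. A shifted chirp is a unimodular multiple of a chirp, so $\|X_r\|_*\le2\|X\|_*=O(\ell_n)$ a.s. Hence $\|T_{\hG-G_n}X\|_*=o(n^{-1/2})$ and $\|T_{G_n-G}X\|_*=o(\ell_n)$ a.s.

Next, $Y-T_GX=\sum_rg(r)X_r'$, where $X_r'$ is the restriction of $X(\cdot+r)$ to an interval of at most $|r|$ points. For each $r$, $\|X_r'\|_*/\ell_n\to0$ a.s. By Lemma \ref{L3}(a), these ratios are bounded for all $n$ by variables with a common finite mean. Dominated convergence in $r$ proves the first claim.

Doob's inequality, applied to each term of the filter, shows that the largest partial sum of $X(\cdot+r)\bar e_\xi$ over an interval of $m$ points has expectation at most $C\sqrt m$. This gives the last claim, and also
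\[
\sqrt n\,E[(T_{G_n}X-Y)\bar e_\xi]\le C\|G_n-G\|_W+C\sum_r|g(r)|\min(1,\sqrt{|r|/n})\to0.\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{T1}:} Put $\Lambda_0(\xi)=2|\ip Y{e_\xi}|/\|e_\xi\|_G$. By Lemma \ref{L4} it is enough to show that
\begin{equation}\label{noise}
\max\Lambda_0\le(2\sqrt\tau+o(1))\ell_n\ \text{ a.s.},\qquad\max\Lambda_0\ge(2\sqrt\tau-o_P(1))\ell_n .
\end{equation}
The ratio $\|e_\xi\|_\Phi^2/\|e_\xi\|_G^2$ never exceeds $\max GF$. By Lemma \ref{L1}(d), outside $\cS_n$ its numerator and denominator are as close to $v$ and $1$ as we wish. The upper bound follows from Lemma \ref{L3}(b), used with $(E_n,b)=(\cS_n,2)$ on $\cS_n$ and with $(E_n,b)=(\T,3)$ elsewhere.

For the lower bound, Lemma \ref{L3}(c) with $E_n=\T\setminus\cS_n$ and $b=3$ gives the term $3v$ in $\tau$. Now let $\omega$ maximise $GF$, and let $E_n$ be the rectangle in Lemma \ref{L1}(e). Its measure is of order $1/n$. On it, $\|e_\xi\|_\Phi^2$ and $\|e_\xi\|_G^2$ are as close as we wish to $G(\omega)^2F(\omega)$ and $G(\omega)$. Lemma \ref{L3}(c) with $b=2$ gives the term $2\max GF$.\qed

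\section*{Appendix B}
Let $s_k=c_k^0e_{\xi_k^0}$. Let $\cH$ be the real vector space of functions $h(u)=x_0+i(x_1+x_2u+x_3u^2)$, which we identify with their coefficient vectors in $\mathbb R^4$. If a fit equals $s_ke^h$ with $h\in\cH$ small, then its error $\Delta_k$ is $h$. Lemma \ref{L1}(f) shows that, for fits $s'=c'e_{\xi'}$,
\begin{equation}\label{close}
\|s'-s_k\|=o(\rho_k)\quad\Longrightarrow\quad s'=s_ke^h\text{ with }h\in\cH,\ |h|\to0 .
\end{equation}
The next lemma describes one extraction.

\begin{lemma}\label{L5}
Under Assumptions 1--3, the following holds on an event of probability one, along any sequence of sample sizes. Let $J\subset\{1,\dots,p\}$, and put $\rho_*=\max_{j\notin J}\rho_j$ (zero if there is no such $j$) and $d=\rho_*+\ell_n$. Let
\[
R=\sum_{j\notin J}\re s_j+X+w,\qquad\Lambda(\xi)=2|\ip R{e_\xi}_{\hG}|/\|e_\xi\|_{\hG},
\]
where $w$ is real and $\|w\|=o(d)$. Both $J$ and $w$ may depend on $n$ and on the data.
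\begin{enumerate}
\item[(a)] $\rho_*-o(d)\le\max\Lambda\le\max(\rho_*,2\sqrt\tau\,\ell_n)+o(d)$.
\item[(b)] Suppose that $\liminf\rho_*/\ell_n>2\sqrt\tau$ and $\Lambda(\tilde\xi)\ge\max\Lambda-o(d)$. Let $\tilde c$ be given by (\ref{walse}) with $R$ in place of $y$. Then $\tilde ce_{\tilde\xi}$ or its conjugate equals $s_ke^h$, where $k\notin J$, $\rho_k/\rho_*\to1$ and $|h|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $Q$ from Lemma \ref{L1} with $\Psi=G$. By Assumption 2 the sets $\cD_n(\pm\xi_j^0)$, $j\notin J$, are disjoint for large $n$. Let $\cD$ be their union. By Lemma \ref{L3}(b) with $b=0$, $\sup_\cD\Lambda_0=o(\ell_n)$. Lemmas \ref{L1}(b) and \ref{L4} now give, for large $n$ and with $C$ independent of $\delta$,
\begin{align}
|\Lambda(\xi)-\Lambda_0(\xi)|&\le C\delta d&&\text{for }\xi\notin\cD,\label{off}\\
|\ip{2R-s_j}{e_\xi}_{\hG}|&\le C\delta d&&\text{for }\xi\in\cD_n(\xi_j^0),\ j\notin J.\label{on}
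\end{align}
The second bound holds with $\bar s_j$ on $\cD_n(-\xi_j^0)$. By Lemma \ref{L2}, $\|s_j\|_{\hG}=\rho_j(1+o(1))$. So $\Lambda\le\rho_*+C\delta d$ on $\cD$ by the Cauchy--Schwarz inequality, and $\Lambda(\xi_j^0)\ge\rho_j-C\delta d$. With (\ref{noise}) and (\ref{off}) this proves (a).

In (b) we have $d=O(\rho_*)$. For small $\delta$, (\ref{noise}) and (\ref{off}) force $\tilde\xi\in\cD$. After conjugation, $\tilde\xi\in\cD_n(\xi_k^0)$ for some $k\notin J$. Let $s'$ be the projection of $s_k$ on $\mathbb Ce_{\tilde\xi}$ for $\ip\cdot\cdot_{\hG}$. By (\ref{on}),
\[
\|\tilde ce_{\tilde\xi}-s'\|_{\hG}\le C\delta\rho_*,\qquad\|s'\|_{\hG}\ge(1-C\delta)\rho_* .
\]
Hence $\rho_k\ge(1-C\delta)\rho_*$ and $\|s_k-s'\|_{\hG}^2=\|s_k\|_{\hG}^2-\|s'\|_{\hG}^2\le C\delta\rho_*^2$. Since $\delta$ is arbitrary, (\ref{close}) applies.
\end{proof}

\noindent\emph{Proof of Theorem \ref{T2}:} We use Lemma \ref{L5} with $J=\emptyset$ and $w=0$. Here $I=n\Lambda^2/2$ and $\rho=2\sqrt{\kappa_n}\,\ell_n$, so (a) is Lemma \ref{L5}(b).

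(b) Now $d=O(\ell_n)$. Since $\Lambda_0=o(\ell_n)$ on $\cD$, (\ref{noise}) and (\ref{off}) give $\max\Lambda\ge(2\sqrt\tau-o_P(1))\ell_n$. We may assume that $\epsilon<1$. The ball of radius $n^{-\epsilon}$ about $\xi^0$ is covered by $O(n^{3-2\epsilon})$ cells, and for every $Q$ it is eventually disjoint from $\cS_n$. By Lemmas \ref{L1}(d) and \ref{L3}(b), (\ref{off}) and (\ref{on}), on this ball we have
\[
\Lambda/(2\ell_n)\le\max\big\{\sqrt{\kappa_n},\sqrt{(3-2\epsilon)v}\big\}+o(1)\quad\text{a.s.}
\]
The upper limit of the right side is less than $\sqrt\tau$. So, with probability tending to one, the ball contains no point at which $\Lambda\ge\max\Lambda-o(\ell_n)$. In the same way, for any $\delta>0$ and large $Q$, we eventually have $\Lambda/(2\ell_n)\le\max\{\sqrt{\kappa_n},\sqrt{3v}\}+\delta$ outside $\cS_n$. If $\tau>3v$, all such points therefore lie in $\cS_n$ with probability tending to one.

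(c) Let $\hG=1$. The LSE $\hat\xi$ maximises $\Lambda_1(\xi)=\sqrt2\,\|\mathcal P_\xi y\|$, where $\mathcal P_\xi$ is the projection on the span of $\re e_\xi$ and $\im e_\xi$. We claim that
\begin{equation}\label{lse}
\sup_\xi|\Lambda_1(\xi)-\Lambda(\xi)|=o(d)\quad\text{a.s.}
\end{equation}
The Gram matrix of these two sequences has eigenvalues $(1\pm K)/2$, where $K=|\ip{e_{2\xi}}1|$. Hence $\Lambda/\sqrt{1+K}\le\Lambda_1\le\Lambda/\sqrt{1-K}$ when $K<1$. Outside $\cM_n$ we have $K\le\delta$, and so $|\Lambda_1-\Lambda|\le C\delta d$. On $\cM_n$, Lemmas \ref{L1}(a) and \ref{L3}(b) give $[y\bar e_\xi]=o(d)$ uniformly. Thus $\Lambda=o(d)$ there, and $\Lambda_1=o(d)$ wherever $K$ is bounded away from $1$.

If $K$ is close to $1$, Lemma \ref{L1}(f) gives $e_\xi=e_\zeta e^{i\phi}$, where $e_\zeta$ takes the values $\pm1$ and $\phi(u)=x_1u+x_2u^2$ with $|x|$ small. Here $4\zeta=0$ in $\T$, so $\zeta\in\cM_n$. The range of $\mathcal P_\xi$ is spanned by $e_\zeta\cos\phi$ and $e_\zeta(\sin\phi)/|x|$, the latter being omitted if $x=0$. The functions $\cos\phi$ and $(\sin\phi)/|x|$ are within $O(|x|^2)$ of $1$ and $\phi/|x|$ in $C^1$. So each unit vector in the range is $e_\zeta$ times a function of bounded $C^1$ norm. By (\ref{abel}), $\Lambda_1\le C[ye_\zeta]=o(d)$. This proves (\ref{lse}).

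The function $\Lambda_1$ is continuous where $K<1$ and is $o(d)$ near $K=1$. Its maximum is therefore attained, for large $n$ in case (a) and with probability tending to one in case (b). By (\ref{lse}), $\Lambda(\hat\xi)\ge\max\Lambda-o(d)$, so the arguments for (a) and (b) apply to $\hat\xi$. In case (a), $K\to0$ at $\hat\xi$, and the normal equation $2\ip y{e_{\hat\xi}}=\hat c+\overline{\hat c}\,\ip{\bar e_{\hat\xi}}{e_{\hat\xi}}$ gives $\hat c/c^0\to1$.\qed

\section*{Appendix C}
Let $\Pi$ be the orthogonal projection on $\cH$ for the real inner product $\re\ip\cdot\cdot$. The regression step replaces $s'$ by $s'\exp\Pi(2T_{\hG}R/s')$, and it commutes with conjugation. The Gram matrix of $1,i,iu,iu^2$ tends to $\Omega^{-1}$, so $|\Pi f|\le C[f]$ by (\ref{abel}). Put
\[
\nu_n=\max_k[(T_{\hG}X)\bar e_{\xi_k^0}],\qquad z_k=\Pi(2T_{\hG}X/s_k).
\]
Then $\rho_k|z_k|\le C\nu_n$. By Lemmas \ref{L3}(b) and \ref{L4}, $\nu_n=o(\ell_n)$ a.s.\ and $\nu_n=O_P(n^{-1/2})$.

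\begin{lemma}\label{L6}
Suppose that the current fits are $s_j'=s_je^{h_j}$, $j\in J$, with $h_j\in\cH$ and $|h_j|\le1$. Let $m=\max_{j\in J}\rho_j|h_j|$, and let $\rho_*$ be as in Lemma \ref{L5}. One regression step gives fits $s_ke^{h_k^+}$ with
\begin{equation}\label{contr}
\rho_k|h_k^+-z_k|\le C(\eta_n+|h_k|)(m+\nu_n)+C\eta_n\rho_*,
\end{equation}
where $\eta_n\to0$ a.s.
\end{lemma}
\begin{proof}
We have $h_k^+=h_k+\Pi(2T_{\hG}R/s_k')$ and
\[
2R=2X+\sum_{j\in J}\big\{s_j(1-e^{h_j})+\bar s_j(1-e^{\bar h_j})\big\}+\sum_{j\notin J}(s_j+\bar s_j).
\]
For any sequence $f$ and any $\phi\in\cH$,
\[
\ip{T_{\hG}f/s_k'}{\phi}=(c_k^0)^{-1}\ip f{e_{\xi_k^0}e^{-\bar h_k}\phi}_{\hG}.
\]
Apply Lemma \ref{L2}. The term $f=s_k(1-e^{h_k})$ contributes
\[
\Pi(e^{-h_k}-1)+O(\eta_n|h_k|)=-h_k+O(|h_k|^2+\eta_n|h_k|).
\]
The other signal terms contribute $O(\eta_n(m+\rho_*)/\rho_k)$. By (\ref{abel}), the noise contributes $z_k+O(|h_k|\nu_n/\rho_k)$. Adding these gives (\ref{contr}).
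\end{proof}

\noindent\emph{Proof of Theorem \ref{T5}:} We work on the event of probability one on which the preceding almost sure statements hold. We show by induction that before each Step 1, and at the end, the fits are $s_je^{h_j}$, $j\in J$, up to conjugation, with
\begin{equation}\label{ind}
m=o(\rho_*+\ell_n),\qquad\rho_*+\ell_n=O(\rho_J),\qquad\text{where }\rho_J=\min_{j\in J}\rho_j .
\end{equation}
For $J=\emptyset$ there is nothing to prove. If (\ref{ind}) holds, the residual has the form required in Lemma \ref{L5}. Suppose that $\liminf\rho_*/\ell_n>2\sqrt\tau$, as is the case when $|J|<p$. Then Step 1 adds an index $k\notin J$ with $\rho_k/\rho_*\to1$ and $|h_k|\to0$. For the enlarged set $J$ we have $m=o(\rho_J)$ and $\rho_*+\ell_n=O(\rho_J)$.

By (\ref{contr}), there is a constant $\delta>0$ such that, for large $n$, the condition $m\le\delta\rho_J$ implies that the next value of $m$ satisfies
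\[
m^+\le e^{-2}m+C(\nu_n+\eta_n\rho_*).
\]
The last term is $o(\rho_J)$, so the condition $m\le\delta\rho_J$ persists throughout Step 2. The amplitudes are bounded. Hence, both before and after the last regression,
\begin{equation}\label{final}
m\le C(n^{-2}+\nu_n+\eta_n\rho_*).
\end{equation}
This completes the induction. When $|J|=p$ we obtain $h_k\to0$ for every $k$. The statement on stopping follows from (\ref{ind}), Lemma \ref{L5}(a) and the identity $I=n\Lambda^2/2$.

At the last stage $\rho_*=0$. Inserting (\ref{final}) in (\ref{contr}) and using Lemma \ref{L4}, we get
\begin{equation}\label{lin}
\rho_kh_k=\rho_kz_k+o_P(n^{-1/2})=\rho_k\Pi(2Y/s_k)+o_P(n^{-1/2}).
\end{equation}
For fixed $\phi_1,\dots,\phi_p\in\cH$,
\[
\sum_k\sqrt n\,\rho_k\re\ip{\Pi(2Y/s_k)}{\phi_k}=\sqrt n\,\ip Yf,\qquad f=2\re\sum_ks_k\phi_k/\rho_k .
\]
This variable has variance $\|f\|_\Phi^2$, which tends to $2v\sum_k\int_0^1|\phi_k|^2$ by Lemma \ref{L2}. It is a linear form in the i.i.d.\ innovations, with coefficients that are uniformly $O(n^{-1/2})$. So it is asymptotically normal by Lindeberg's theorem. The quadratic form $\int_0^1|\phi|^2$ on $\cH$ has matrix $\Omega^{-1}$, and the Cram\'er--Wold device gives the stated limit.\qed

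\medskip\noindent\emph{Proof of Theorem \ref{T3}:} The first assertion is Theorem \ref{T5} with $p=1$. Let $\hG=1$. By Theorem \ref{T2}, the LSE and the ALSE both have the form $s_1e^h$ with $h\to0$ a.s.

The normal equations of the LSE state that $h^+=h$. So (\ref{contr}) gives $\rho|h-z_1|=o(\rho|h|+\nu_n)$, and the LSE satisfies (\ref{lin}).

The ALSE $\tilde s=\tilde ce_{\tilde\xi}$ minimises $\|2y-ce_\xi\|$ over $(c,\xi)$. Hence $\Pi((2y-\tilde s)/\tilde s)=0$, and
\[
h^+-h=-\Pi(\overline{\tilde s}/\tilde s)=O([e_{2\xi^0}]).
\]
Under (\ref{leak}), $\rho|h^+-h|=o(n^{-1/2})$. So (\ref{contr}) again gives (\ref{lin}).\qed

\medskip\noindent\emph{Proof of Theorem \ref{T6}:} Consider the preliminary run with weight $1$, at a stage where (\ref{ind}) holds. Along the sample sizes for which the run continues, $\max\Lambda>\sqrt2\,n^{-1/4}$. Lemma \ref{L5}(a) then gives $\rho_*/\ell_n\to\infty$, so the induction step above applies. Thus a.s., for large $n$, the run stops with at most $p$ fits and with (\ref{ind}) in force. At that stage Lemma \ref{L5}(a) gives $\rho_*=O(n^{-1/4})$. Hence $\|R-X\|=O(n^{-1/4})$. Since $\|X\|=O(1)$ a.s., replacing $R$ by $X$ changes $\hat\gamma(r)$ by $O(n^{-1/4})$, uniformly in $r$.

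For fixed $j,j'$, the centred products $\varepsilon(t-j)\varepsilon(t-j')$ are martingale differences in $t$, with variance at most $E\varepsilon(0)^4$. Doob's inequality and the summability of the $a(j)$ give, uniformly in $r$,
\[
E\max_{m\le N}\Big|\sum_{t\le m}\{X(t)X(t+r)-\gamma(r)\}\Big|\le C\sqrt N .
\]
By Markov's inequality and the Borel--Cantelli lemma along $N=2^k$, the sum of these maxima over $0\le r\le\log N$ is $O(N^{3/4})$ a.s. With $F_n=\sum_{|r|\le\log n}\gamma(r)e^{ir\omega}$, it follows that
\[
\|\widehat F-F_n\|_W=O(n^{-1/4}\log n)\ \text{ a.s.},\qquad\|F_n-F\|_W\to0 .
\]
By Wiener's lemma, $F$ is invertible in the Banach algebra with norm $\|\cdot\|_W$. So the map $\Psi\mapsto(1/\Psi)/\av(1/\Psi)$ is Lipschitz near $F$. Assumption 3 holds with $G_n$ equal to the image of $F_n$ for large $n$. The remaining assertions follow from Theorem \ref{T5}.\qed

\section*{Appendix D}
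\emph{Proof of Theorem \ref{T4}:} The covariance matrix of the noise is $T_F$, and its inverse has operator norm at most $1/\min F$. For any sequence $f$,
\[
|(T_FT_{1/F}f-f)(t)|\le\max|f|\;\|1/F\|_W\sum_{r:\,t+r\notin[1,n]}|\gamma(r)| .
\]
Therefore, uniformly in $f$,
\begin{equation}\label{inv}
\|T_F^{-1}f-T_{1/F}f\|=o(1)\max|f| .
\end{equation}
The Fisher information in the direction $\phi\in\cH$ is $n\ip{T_F^{-1}f}f$ with $f=\re(s_1\phi)$. By (\ref{inv}) and Lemma \ref{L2}, it equals $n\rho^2\{(2H)^{-1}\int_0^1|\phi|^2+o(1)\}$. This proves (b).

For (a) we use the truncated second moment method; see Ingster and Suslina \cite{IS}. Let $E_0$ denote expectation under pure noise, and let $L_\xi$ be the likelihood ratio of $P_\xi$ with respect to pure noise. Put $\mu_\xi=\re(c^0e_\xi)$. Since $n\rho^2=O(\log n)$, (\ref{inv}) gives, uniformly in $\xi$ and $\xi'$,
\[
B(\xi,\xi'):=n\ip{T_F^{-1}\mu_\xi}{\mu_{\xi'}}=n\ip{\mu_\xi}{\mu_{\xi'}}_{1/F}+o(\log n).
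\]
Under $P_\xi$, $\log L_\xi$ is normal with mean $B(\xi,\xi)/2$ and variance $B(\xi,\xi)$. If $\beta/\pi$ is irrational, Lemma \ref{L2} shows that the mean is $(\kappa_n/H+o(1))\log n$. Choose $b$ with $\limsup\kappa_n/H<b<3$. Then $P_\xi(L_\xi>n^b)\to0$ for almost every $\xi$.

Let $L_\xi'=L_\xi1\{L_\xi\le n^b\}$, and let $L$ and $L'$ be the averages of $L_\xi$ and $L_\xi'$ over $E$. By dominated convergence $E_0L'\to1$, and so $E_0|L-L'|\to0$. Moreover,
\[
E_0L_\xi'L_{\xi'}'\le\min\{e^{B(\xi,\xi')},n^b\}.
\]
Fix $\xi$ and average over $\xi'\in E$; all the following bounds are uniform in $\xi$. By Lemma \ref{L1}(b) with $\Psi=1/F$ and $\delta$ small, $B\le\frac14\log n$ outside $\cD_n(\xi)\cup\cD_n(-\xi)$. This set has measure $O(n^{-3})$, so it contributes $O(n^{b-3})$. Outside it, $e^B\le1+n^{1/4}|B|$. By Parseval's identity in $\alpha'$, the average of $B^2$ is at most
\[
Cn\rho^2\|T_F^{-1}\mu_\xi\|^2\le Cn\rho^4=O((\log n)^2/n).
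\]
Thus $E_0(L')^2\le1+O(n^{b-3}+n^{-1/4}\log n)$. It follows that $E_0(L'-1)^2\to0$, and hence $E_0|L-1|\to0$. This is the convergence in total variation.

Finally, suppose that an estimator of $\beta^0$ were consistent, up to the symmetries of the model, on a set of positive measure. That set has two subsets of positive measure on which $\cos2\beta$ lies in disjoint closed intervals. The estimator would distinguish the two averaged laws with error probabilities tending to zero. This is impossible, since both laws approach that of the noise. The same argument with $\cos2\alpha$ applies to $\alpha^0$.\qed

\end{document}
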